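\documentclass[acmsmall,nonacm]{acmart}
\usepackage{bm}
\newcommand{\bd}{\bar{\delta}}

\begin{document}

\title[The Price of Uncertainty in Online Peak Minimization]{The Price of Uncertainty in Online Peak Minimization Using Discharge-Only Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A customer facing a demand charge must decide how to spend a stock $c$ of stored energy over $T$ slots without seeing future loads. Mo, Lin, Chen, and Qin expressed the optimal competitive ratio (CR) $\pi^*$ of this problem as the maximum of up to $T$ linear-fractional programs with $\Theta(T^2)$ variables each, and considered an analytic expression out of reach. We strengthen their theorem in three ways, in the same model. First, we give an analytic expression $\Pi$, involving only one-dimensional integrals and optimizations, with $0\le 1/\pi^*-1/\Pi\le\bd/c$, where $\bd$ is the discharge rate limit. Thus $\Pi$ is both the limit and the supremum of $\pi^*$ as $T$ grows with $c/T$ fixed. Second, when the rate limit is non-binding, we characterize $\pi^*$ exactly for every $T$ by a scalar recursion. This computes $\pi^*$ to any accuracy in $O(T^2)$ operations, up to logarithmic factors, with no linear programming. Third, we determine $\pi^*$ up to an absolute constant factor, uniformly in all parameters.
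\end{abstract}

\maketitle

\section{Introduction}

Many electricity tariffs bill a large customer for its highest metered demand as well as for its energy. Storage that is filled in advance can lower this peak during the on-peak hours. The difficulty is timing: energy spent on a moderate load now is missing if a higher load comes later.

Mo, Lin, Chen, and Qin~\cite{mo} formalized this as the online peak-minimizing storage-discharging (PMD) problem. They proved that a simple rule, \textsf{pCR-PMD}, attains the best possible \emph{competitive ratio} (CR) $\pi^*$, which is also called the price of uncertainty. The rule needs $\pi^*$ as an input, and their theorem supplies it as the largest value of up to $T$ linear-fractional programs, each with $\Theta(T^2)$ variables.

However, these programs do not show how large $\pi^*$ is or how it depends on the storage and the loads. Ref.~\cite{mo} explores this dependence numerically and calls an analytic expression ``almost impossible'' to derive. Since $\pi^*$ is optimal, it cannot be lowered, and the remaining task is to determine it. We work in the model of~\cite{mo}: storage is only discharged, demands lie in a known interval, and the capacity $c$ is at most the least possible total demand. Our contributions are as follows.

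$\rhd$ In Section~\ref{sec:limit}, we construct an explicit function $\Psi$ of two real variables, and from it a ratio $\Pi$ that depends on $c$ and $T$ only through $c/T$. For every horizon and every rate limit $\bd$, we prove
\[
0\le \frac1{\pi^*}-\frac1\Pi\le\frac{\bd}{c}.
\]
Hence $\Pi$ is exactly the best guarantee that is valid for all horizons. For a non-binding rate limit, $\Psi$ has a closed form. In that case $\Pi$ solves a quadratic equation when the storage is large, and it tends to a Lambert-$W$ expression as $c/T\to0$.

$\rhd$ In Section~\ref{sec:exact}, we treat finite horizons exactly, assuming a non-binding rate limit. Each program of~\cite{mo} collapses to a convex program in \emph{two} variables, whose constraint is evaluated by a linear-time recursion. This gives $\pi^*$ in nearly quadratic time.

$\rhd$ In Section~\ref{sec:order}, we give an elementary quantity $\Gamma$ such that $\Gamma/10\le\pi^*\le1+3\Gamma/2$, for every horizon and rate limit. The ratio follows a square-root law for moderate storage. A regime with exponent $2/3$ appears when the storage nearly covers the base load.

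Section~\ref{sec:ex} gives two examples and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}

\subsection{Peak-Demand Charge and Energy Storage}
The closest work is~\cite{mo}, whose theorem we restate as Theorem~\ref{thm:mo} and use throughout. The later journal article~\cite{mojournal} also obtains the best CR from a linear number of linear-fractional programs, as does Ref.~\cite{moprm} for maximizing the peak reduction. Ref.~\cite{barnoy} studied peak shaving with a rechargeable buffer when the maximum demand is known. Ref.~\cite{zhao} studied online peak minimization for EV charging. Recently, Ref.~\cite{bibbens} found the order of the optimal CR for one-way trading with a peak charge, where the prices are uncertain and the demand is fixed.

\subsection{Competitive Analysis under Inventory Constraints}
The rule \textsf{pCR-PMD} belongs to the \textsf{CR-Pursuit} framework~\cite{lin}. Explicit optimal ratios are known for several problems with additive objectives, including one-way trading~\cite{elyaniv}, $k$-search~\cite{lorenz}, and inventory management~\cite{yang}. The limit in Corollary~\ref{cor:closed}(b) is the Lambert-$W$ ratio found in~\cite{lorenz,yang}, with demand bounds in place of price bounds.

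\subsection{Techniques}
Bounding a ratio through the dual of a program over worst-case inputs is the factor-revealing method of~\cite{jain}. Our recursion tracks the virtual time of a processor-sharing queue, a notion from fair queueing~\cite{parekh}. The function $M$ below and the variation-of-constants formula are classical in the theory of delay equations~\cite{bellman}. Our contribution is to solve the duals that arise from PMD.

\section{Problem Formulation}

\subsection{Mathematical Model}
Write $[T]=\{1,\dots,T\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, and $[x]^+=x\vee0$. In slot $t\in[T]$, a demand $d_t\in[a,b]$ is revealed, where $0<a<b$ are the bounds called $\underline d,\overline d$ in~\cite{mo}. The customer then irrevocably discharges $\delta_t$. The problem is
\[
\text{PMD:}\quad\min\ \max_{t\in[T]}(d_t-\delta_t)\quad\text{subject to}\quad\sum_{t=1}^T\delta_t\le c,\quad 0\le\delta_t\le\bd\wedge d_t .
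\]
As in~\cite{mo}, $0<c\le Ta$. We use the abbreviations
\[
r=c/T,\qquad h=b-a,\qquad v_0=a-r,\qquad \Delta=\bd\wedge(h+r).
\]
Throughout we assume $r<\bd$ and $r<a$. This excludes only two degenerate cases.\footnote{If $\bd\le r$, always discharging $\bd$ is optimal, so $\pi^*=1$. If $r=a<\bd$, then $\pi^*=T$. Indeed, always discharging $r$ is $T$-competitive. Conversely, the constant input $a$ has offline peak zero, so a competitive algorithm must discharge $a$ as long as it sees only $a$. A last demand $a+x$ with small $x>0$ then gives online peak at least $x$ and offline peak $x/T$. The bound in the introduction holds in these cases with $\Pi=1$ and $\Pi=\infty$, respectively.}

\subsection{Optimal Offline Value and the Known Optimal Algorithm}
Let $v(\bm d)$ be the optimal offline peak. A peak $u\ge0$ is achievable exactly when the discharges $[d_t-u]^+$ are feasible. Hence
\begin{equation}\label{eq:off}
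v(\bm d)=\Big(\max_t d_t-\bd\Big)\vee\omega(\bm d),\qquad\text{where}\quad\sum_{t=1}^T[d_t-\omega(\bm d)]^+=c .
\end{equation}
In particular, $v$ is symmetric and nondecreasing.

A \emph{prefix} is a sequence $(d_1,\dots,d_n)\in[a,b]^n$ with $n\in[T]$. For $i\le n$, put
\[
\bm d^i=(d_1,\dots,d_i,a,\dots,a)\in\mathbb R^T,\qquad v_i=v(\bm d^i),\qquad X_i=\sum_{j\le i}(d_j-a).
\]
We call $v_i$ the \emph{level} of slot $i$. We have $v_0\le v_1\le\dots\le v_n$ and $d_i-v_i\le\Delta$. For $u\ge v_0$, \eqref{eq:off} gives
\begin{equation}\label{eq:pack}
v_i\le u\iff \max_{j\le i}d_j\le u+\bd\ \text{ and }\ \sum_{j\le i}[d_j-(u\vee a)]^+\le T\big((u\wedge a)-v_0\big).
\end{equation}
It also gives
\begin{equation}\label{eq:mean}
v_i\ge v_0+X_i/T,\quad\text{with equality if } X_i\le c\text{ and }\max_{j\le i}d_j\le v_0+\bd .
\end{equation}
The algorithm \textsf{pCR-PMD}$(\pi)$ discharges $[d_t-\pi v_t]^+$ in slot $t$.

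\begin{theorem}[Mo et al.~{\cite[Proposition 4.3, Theorem 4.5, Lemma 4.7, Theorem 4.9]{mo}}]\label{thm:mo}
The best CR among deterministic and randomized online algorithms for PMD is
\[
\pi^*=\max_{\text{prefixes}}\frac ND,\qquad\text{where}\quad N=\sum_{i\le n}d_i-c,\quad D=\sum_{i\le n}v_i .
\]
For every $\pi\ge\pi^*$, \textsf{pCR-PMD}$(\pi)$ is feasible and has CR at most $\pi$.
\end{theorem}

Thus $\pi\ge\pi^*$ if and only if
\begin{equation}\label{eq:F}
F_n(\pi):=\max_{d_1,\dots,d_n\in[a,b]}\ \sum_{i\le n}(d_i-\pi v_i)\le c\qquad\text{for all }n\in[T].
\end{equation}

\section{An Analytic Expression for the Long-Horizon Optimal Ratio}\label{sec:limit}

Fix $a,b,\bd,r$, and let $\pi^*_T$ be the optimal CR for horizon $T$ and capacity $c=rT$. Since the CR does not depend on the unit of energy, increasing $T$ amounts to metering the same period with shorter slots.

\subsection{Certificates}
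The difficulty in~\eqref{eq:F} is that each level depends on all earlier demands. We remove this coupling by putting a price on constraint~\eqref{eq:pack} at each level $u$, and a price $\eta$ on each slot. Below, $Q(v)$ is the total price of the levels from $v$ upward. Let $g(v)=b\wedge(v+\bd)$, which bounds the demand of a slot of level $v$.

\begin{definition}
A \emph{certificate} for $\pi>1$ consists of a number $\eta\ge0$ and a nonincreasing function $Q:(v_0,b]\to[0,\infty)$ such that
\begin{align}
&d-\pi v\le\eta+\int_{v\vee a}^{d}\big(Q(v)-Q(u)\big)\,du\quad\text{for }v\in(v_0,b],\ \ v\vee a\le d\le g(v),\tag{C1}\\
&\eta+\int_{v_0}^aQ(u)\,du\le r.\tag{C2}
\end{align}
\end{definition}

The next proposition, proven in Appendix~\ref{app:cert}, shows that certificates describe long horizons exactly.

\begin{proposition}\label{prop:cert}
For $\pi>1$, the following are equivalent: \emph{(i)} $\pi$ has a certificate; \emph{(ii)} $\pi\ge\pi_T^*$ for all $T$; \emph{(iii)} $\pi\ge\pi_T^*$ for infinitely many $T$.
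\end{proposition}

\subsection{The Least Certificate}
For given $\pi>1$ and $\eta\ge0$, only one function has to be tried. We denote it by $R$ and define it from right to left. Set
\[
\bar v=\frac{b-\eta}{\pi}\wedge\frac{\bd-\eta}{\pi-1},\qquad
\hat v=\bar v\wedge(b-\bd),\qquad
M(x)=\sum_{k=0}^{\lfloor x\rfloor}\frac{(k-x)^k}{k!}e^{x-k},
\]
with $M(x)=0$ for $x<0$. Let $R(b)=0$ and
\begin{equation}\label{eq:R1}
R(v)=\pi\Big[\ln\frac{b-v}{b-\bar v}\Big]^+\qquad\text{for } a\vee\hat v\le v<b .
\end{equation}
For $a\le v<\hat v$, write $x=(\hat v-v)/\bd$ and let
\begin{equation}\label{eq:R2}
R(v)=R(\hat v)M(x)+(\pi-1)\int_0^xM(s)\,ds-\int_0^1M(x-s)\,R\big(\hat v+(1-s)\bd\big)\,ds .
\end{equation}
The right side uses only values given by~\eqref{eq:R1}. For $v_0<v<a$, let
\begin{equation}\label{eq:R3}
R(v)=\sup_{a<d\le g(v)}\frac{[P(v,d)]^+}{d-a}\in[0,\infty],\qquad P(v,d)=d-\pi v-\eta+\int_a^dR(u)\,du .
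\end{equation}
Finally, define
\begin{equation}\label{eq:Pi}
\Psi(\pi,\eta)=\eta+\int_{v_0}^aR(v)\,dv,\qquad
\Pi=\inf\big\{\pi>1:\ \Psi(\pi,\eta)\le r\text{ for some }\eta\in[0,r]\big\}.
\end{equation}

\begin{lemma}\label{lem:least}
A ratio $\pi>1$ has a certificate if and only if $\Psi(\pi,\eta)\le r$ for some $\eta\in[0,r]$.
\end{lemma}

The next lemma bounds the effect of shortening the slots.

\begin{lemma}\label{lem:round}
For all positive integers $T$ and $m$, we have $1/\pi^*_T\le1/\pi^*_{mT}+\Delta/(rT)$.
\end{lemma}

The two lemmas are proven in Appendices~\ref{app:least} and~\ref{app:round}. They lead to our main result, proven in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Given $a,b,c,\bd,T$ with $r=c/T<a\wedge\bd$, the best CR for the online PMD satisfies
\[
\frac1\Pi\le\frac1{\pi^*}\le\frac1\Pi+\frac\Delta c .
\]
Consequently, $\Pi=\sup_T\pi_T^*=\lim_{T\to\infty}\pi_T^*$. The error term $\Delta/c$ cannot be replaced by $\gamma\Delta/c$ for any constant $\gamma<1$.
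\end{theorem}

So \textsf{pCR-PMD}$(\Pi)$ is feasible for every horizon, and no smaller ratio has this property. The error is at most the reciprocal of $c/\bd$, the number of slots for which the storage lasts at full power.

\subsection{Closed Forms for a Non-Binding Rate Limit}
If $\bd\ge h+r$, all the integrals can be evaluated. Let $W$ be the principal branch of the Lambert function. The next two results are proven in Appendix~\ref{app:closed}.

\begin{proposition}\label{prop:closed}
Let $\bd\ge h+r$, $\sigma=1/\pi$, and $q=r/h$. If $\eta<a-\pi v_0$, then $\Psi(\pi,\eta)=\infty$. Otherwise, the following hold.
\begin{enumerate}
\item[(i)] If $b-\eta\le\pi a$, then $\Psi(\pi,\eta)=\eta+\big([b-\eta-\pi v_0]^+\big)^2/(2\pi h)$.
\item[(ii)] If $b-\eta>\pi a$, let $z=\ln\frac{h}{b-\sigma(b-\eta)}$. For $z>\sigma$ we have $\Psi(\pi,\eta)>r$. For $z\le\sigma$,
\[
\Psi(\pi,\eta)=\eta+\pi h\Big(q(z+\tau)-\frac{\tau^2}2+e^{-z}(e^y-1-y)\Big),\qquad y=[\tau+z-\sigma]^+ .
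\]
Here $\tau=q$ if $q\le\sigma-z$, and otherwise $\tau=\kappa-W(-e^{\kappa-\sigma})$ with $\kappa=q-e^{-z}$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:closed}
\emph{(a)} If $\bd\ge h+r$ and $h\le r+r^2/(2v_0)$, then
\[
\Pi=\frac12\left(1+\sqrt{1+\frac{2(b-a)}{a-c/T}}\right).
\]
\emph{(b)} If $a$, $b$, and $\bd>h$ are fixed and $r\to0$, then $\Pi\to\big(1+W(-\tfrac{b-a}{eb})\big)^{-1}$.
\end{corollary}

\section{Computing the Optimal Ratio for a Finite Horizon}\label{sec:exact}

In this section we assume $\bd\ge c\wedge(h+r)$, so that the rate limit never affects the offline value.

The dual of the maximization in~\eqref{eq:F} is then a scheduling problem. One unit job arrives in each slot, and a server can do $\pi$ units of work per slot. In slot $i$, it chooses a cap $\theta_i\ge\pi/T$ on the work given to any one job and pays $c\theta_i$. Each unit left unfinished costs $h$. Once the total unused server capacity $L$ is fixed, it turns out to be optimal to take each cap as small as possible. The cumulative caps are then given by $V_0=0$ and
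\begin{equation}\label{eq:V}
V_i=\max\left\{V_{i-1}+\frac\pi T,\ \ \max_{0\le k<i}\frac{\pi i-L-k+\sum_{j=k}^{i-1}V_j}{i-k}\right\}.
\end{equation}
We write $V_i(\pi,L)$ to show the parameters.

\begin{lemma}\label{lem:exact}
If $\bd\ge c\wedge(h+r)$, then for all $\pi\ge1$ and $n\in[T]$,
\[
F_n(\pi)=\min_{(\pi-1)n\le L\le\pi n}\big\{cV_n(\pi,L)+hL-(\pi-1)bn\big\}.
\]
\end{lemma}

This lemma and the following theorem are proven in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:exact}
If $\bd\ge c\wedge(h+r)$, the best CR for the online PMD is
\[
\pi^*=\max_{n\in[T]}\ \min_{\pi\ge1,\ L}\Big\{\pi:\ (\pi-1)n\le L\le\pi n,\ \ cV_n(\pi,L)+hL\le c+(\pi-1)bn\Big\}.
\]
The function $V_n$ is convex in $(\pi,L)$, and for $L\ge(\pi-1)n$ it can be evaluated in $O(n)$ arithmetic operations. For $\epsilon\in(0,1/2]$, a ratio in $[\pi^*,\pi^*+\epsilon]$ can be computed with $O\big(T^2\log^2\frac{Tb}{\epsilon v_0}\big)$ arithmetic operations and $O(T)$ memory.
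\end{theorem}

For comparison, the programs of~\cite{mo} contain up to order $T^3$ variables in total.

\section{The Order of the Optimal Ratio}\label{sec:order}

We return to an arbitrary rate limit. The error term in Theorem~\ref{thm:main} is uninformative when the storage lasts only a few slots, so we also give a bound that is uniform in all parameters. Replacing $\bd$ by $\bd\wedge c$ does not change PMD, so we may take $\bd\le c$.

\begin{theorem}\label{thm:order}
Suppose that $r<a$ and $r<\bd\le c$. Let $H=\Delta-r$ and
\[
\Gamma=\min\left\{T,\ \ \sqrt{\frac H{v_0}},\ \ \frac a{v_0}\vee\Big(\sqrt T\wedge(\Delta/r)^{2/3}\Big)\right\}.
\]
Then $\Gamma/10\le\pi^*\le1+3\Gamma/2$.
\end{theorem}

The proof is in Appendix~\ref{app:order}. If $r\le a/2$, then $H/v_0\le\Delta/r\le T$, so $\Gamma=\sqrt{H/v_0}$. If $r\uparrow a$ with $\bd>a$ fixed, then eventually $\Gamma=T$. The exponent $2/3$ occurs between these regimes. For example, $r=1$, $v_0=H^{-1/2}$, and $T\ge H^2$ give $\pi^*=\Theta(H^{2/3})$ as $H\to\infty$.

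\section{Numerical Examples}\label{sec:ex}

Consider the setting of~\cite[Appendix F]{mo}: $c=630$, $T=10$, $a=300$, $b=600$, and no rate limit. The reported optimal CR is $1.32$. The first nine demands of the input given there have $N/D=3856.5/2920.95\approx1.3203$. For this value of $\pi$ and $L=3.5\pi$, recursion~\eqref{eq:V} gives $V_i=i\pi/10$ for $i\le5$, and
\[
(V_6,V_7,V_8,V_9)\approx(0.8802,\ 1.0803,\ 1.2972,\ 1.5449).
\]
Then $cV_9+hL-9(\pi-1)b\approx973.3+1386.3-1729.6=630$, in agreement with Lemma~\ref{lem:exact}. Proposition~\ref{prop:closed} gives $\Pi\approx1.38$, with $\eta=0$. So arbitrarily fine metering raises the optimal CR only from about $1.32$ to about $1.38$.

The traces of~\cite{mo} have $a=442.91$, $b=1020.10$, and $T=20$. Their largest capacity is $c\approx6540$, with a reported optimal CR of about $2.08$. Without a rate limit, Corollary~\ref{cor:closed}(a) applies and gives $\Pi\approx2.16$.

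\section{Conclusions and Future Work}\label{sec:concl}

We have determined the long-horizon optimal CR of PMD with a sharp error bound, and its order in all parameters. For a non-binding rate limit, we have also given an exact finite-horizon recursion. We do not have such a recursion for a binding rate limit. There, Theorems~\ref{thm:main} and~\ref{thm:order} apply, but the exact finite-horizon value still comes from the programs of~\cite{mo}. It would also be useful to extend the certificates to the anytime-optimal ratios of~\cite{mo}.

\appendix

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

Clearly (ii) implies (iii).

\emph{(i) implies (ii).} Let $(\eta,Q)$ be a certificate. For $\rho>0$, put $u_\rho=\sup\big(\{v_0\}\cup\{u:Q(u)>\rho\}\big)$. If $Q(u)\le\rho<Q(v)$, then $v\le u_\rho\le u$. Hence, for $u\ge v$,
\[
Q(v)-Q(u)\le\int_0^\infty\mathbf 1\{v\le u_\rho\le u\}\,d\rho .
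\]
We claim that every slot of every prefix satisfies
\begin{equation}\label{eq:slot}
d_i-\pi v_i\le\eta+\int_0^\infty\mathbf 1\{v_i\le u_\rho\}\,[d_i-(u_\rho\vee a)]^+\,d\rho .
\end{equation}
If $d_i<v_i$, the left side is negative. If $v_i=v_0$, then $d_i=a$ by~\eqref{eq:mean}, and (C1) with $d=a$ and $v\downarrow v_0$ gives $a-\pi v_0\le\eta$. Otherwise (C1) applies to $(v_i,d_i)$, and exchanging the two integrals gives~\eqref{eq:slot}.

The slots with $v_i\le u_\rho$ form an initial segment, so~\eqref{eq:pack} applies to them. Summing~\eqref{eq:slot} gives
\[
\sum_{i\le n}(d_i-\pi v_i)\le T\eta+T\int_0^\infty\big((u_\rho\wedge a)-v_0\big)\,d\rho=T\Big(\eta+\int_{v_0}^aQ\Big)\le c .
\]
By~\eqref{eq:F}, $\pi\ge\pi_T^*$.

\emph{(iii) implies (i).} Let $G\subset[v_0,b]$ be a finite set containing $v_0,a,b$. Call $(v,d)\in G^2$ a \emph{type} if $v\vee a\le d\le g(v)$. Consider the linear program with one variable $\mu_{v,d}\ge0$ per type:
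\begin{align*}
\max\quad&\sum\mu_{v,d}\,(d-\pi v)\\
\text{subject to}\quad&\sum\mu_{v,d}\le1,\qquad\sum_{(v,d):\,v\le u}\mu_{v,d}\,[d-(u\vee a)]^+\le(u\wedge a)-v_0\quad(u\in G).
\end{align*}
Given a feasible $\mu$, form a prefix with $\lfloor T\mu_{v,d}\rfloor$ slots of demand $d$ for each type, in nondecreasing order of $v$. By~\eqref{eq:pack}, a slot of type $(v,d)$ has level at most $v$. Whenever $\pi\ge\pi_T^*$, \eqref{eq:F} therefore gives
\[
\sum\lfloor T\mu_{v,d}\rfloor(d-\pi v)\le rT .
\]
Dividing by $T$ and letting $T\to\infty$ along such horizons shows that the program has value at most $r$.

By linear programming duality, there are $\eta\ge0$ and $\theta_u\ge0$ for $u\in G$ with
\[
\eta+\sum_{u\ge v}\theta_u[d-(u\vee a)]^+\ge d-\pi v\ \ \text{for all types},\qquad\eta+\sum_u\theta_u\big((u\wedge a)-v_0\big)\le r .
\]
For $Q_G(v)=\sum_{u\in G,\,u\ge v}\theta_u$, these inequalities are exactly (C1) for the types and (C2). In particular, $\eta\le r$ and $Q_G(v)\le r/((v\wedge a)-v_0)$ for $v>v_0$.

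Take increasing sets $G$ with dense union. By Helly's selection theorem, along a subsequence the numbers $\eta$ converge and $Q_G$ converges pointwise on $(v_0,b]$ to a finite nonincreasing function $Q$. Fatou's lemma gives (C2). Bounded convergence gives (C1) for all types in the union with $v>v_0$.

For general $v>v_0$ and $v\vee a<d\le g(v)$, take types $(v',d')$ with $v'\downarrow v$ and $d'\uparrow d$. Since $Q(v')\le Q(v)$, (C1) passes to the limit. The case $d=v\vee a$ is trivial if $v\ge a$, and it follows by continuity in $d$ if $v<a$. \qed

\section{Proof of Lemma~\ref{lem:least}}\label{app:least}

Fix $\pi>1$ and $\eta\ge0$.

\emph{Step 1: an integral equation on $[a,b)$.} Let
\[
f(v)=\Big[1-\frac{(\pi-1)v+\eta}{g(v)-v}\Big]^+,\qquad(\mathcal A\varphi)(v)=\frac1{g(v)-v}\int_v^{g(v)}\varphi(u)\,du .
\]
The function $f$ is continuous, nonincreasing, at most $1$, and positive exactly for $v<\bar v$. The operator $\mathcal A$ preserves nonnegativity. It also maps nonincreasing functions to nonincreasing functions, because both ends of $[v,g(v)]$ are nondecreasing in $v$.

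Each $\mathcal A^kf$ vanishes for $v\ge\bar v$. Since $\bar v<b$, the constant $C=1/(g(\bar v)-\bar v)$ is finite, and induction gives $\mathcal A^kf(v)\le C^k(\bar v-v)^k/k!$ for $v\le\bar v$. So $\tilde R=\sum_{k\ge0}\mathcal A^kf$ is continuous and nonincreasing, vanishes for $v\ge\bar v$, and satisfies $\tilde R=f+\mathcal A\tilde R$. That is,
\begin{equation}\label{eq:volt}
(g(v)-v)\,\tilde R(v)=[g(v)-\pi v-\eta]^++\int_v^{g(v)}\tilde R(u)\,du .
\end{equation}

For $\hat v<v<\bar v$ we have $g(v)=b$, and differentiating~\eqref{eq:volt} gives $(b-v)\tilde R'(v)=-\pi$. This yields~\eqref{eq:R1}. For $v<\hat v$ we have $g(v)=v+\bd$. With $\xi(x)=\tilde R(\hat v-x\bd)$, differentiation gives
\[
\xi'(x)=\pi-1+\xi(x)-\xi(x-1)\qquad(x>0).
\]
The function $M$ is the fundamental solution of this delay equation: it is continuous on $[0,\infty)$, $M(0)=1$, and $M'(x)=M(x)-M(x-1)$ for $x>0$, $x\ne1$. Variation of constants gives
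\[
\xi(x)=\xi(0)M(x)+(\pi-1)\int_0^xM(s)\,ds-\int_0^1M(x-s)\,\xi(s-1)\,ds ,
\]
which is~\eqref{eq:R2}. Hence $\tilde R=R$ on $[a,b)$.

\emph{Step 2: $R$ is nonincreasing on $(v_0,b]$.} Suppose that $v_0<v<v'\le a$, $a<d'\le g(v')$, $\rho\ge R(a)$, and $P(v',d')\ge\rho(d'-a)$. Put $d=d'\wedge g(v)$. Then $d>a$ and $0\le d'-d\le v'-v$, so
\[
P(v,d)\ge P(v',d')-R(a)(d'-d)\ge\rho(d-a).
\]
Thus $R(v)\ge\rho$. We use this twice. If $R(a)>0$, then $a<\bar v$, and by~\eqref{eq:volt} we may take $v'=a$, $d'=g(a)$, and $\rho=R(a)$. So $R(v)\ge R(a)$, which is also true if $R(a)=0$. If $v'<a$ and $R(v')>R(a)$, then by~\eqref{eq:R3} we may take any $\rho\in[R(a),R(v'))$. So $R(v)\ge R(v')$.

\emph{Step 3: necessity.} Let $(\eta,Q)$ be a certificate. On $[a,b)$, monotonicity gives $Q\ge\mathcal AQ$. Together with (C1) at $d=g(v)$, this gives $Q\ge f+\mathcal AQ$. Iterating yields $Q\ge R$ on $[a,b)$. For $v<a$, (C1) now gives $(d-a)Q(v)\ge P(v,d)$, so $Q(v)\ge R(v)$. By (C2), $\eta\le r$ and $\Psi(\pi,\eta)\le r$.

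\emph{Step 4: sufficiency.} Suppose $\Psi(\pi,\eta)\le r$. We show that $(\eta,R)$ is a certificate. Condition (C2) is the hypothesis. By Step 2 and (C2), $R$ is finite on $(v_0,b]$ and $rR(a)\le r$, so $R\le1$ on $[a,b]$.

For $v<a$, (C1) follows from~\eqref{eq:R3}, and from continuity at $d=a$. For $a\le v<b$, the left side of (C1) minus the right side has derivative $1-R(v)+R(d)\ge0$ in $d$. So it suffices to check $d=g(v)$, where (C1) follows from~\eqref{eq:volt}. The case $v=b$ is trivial. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We first show that every instance with $\pi^*>1$ has a prefix with
\begin{equation}\label{eq:last}
N/D=\pi^*\qquad\text{and}\qquad v_n\le\Delta N/c .
\end{equation}
Take a maximizing prefix with $n$ as large as possible. Sorting its demands in nondecreasing order raises no level, so assume they are sorted.

We claim that $v_n=\omega(\bm d^n)$. Otherwise $v_n=d_n-\bd>\omega(\bm d^n)$, and $d_n\ge v_0+\bd>a$. Let $p$ be the first index with $d_p=d_n$. Then $d_p$ is the unique largest entry of $\bm d^p$, and $v_p=d_p-\bd>\omega(\bm d^p)$. Lowering $d_p$ by a small $\epsilon>0$ lowers $N$ by $\epsilon$ and $D$ by at least $\epsilon$. Since $N>D$, the ratio increases, a contradiction.

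Suppose that $n=T$ or $v_n\ge a$. Then all entries of $\bm d^n$ above $v_n$ lie among the first $n$. If there are $k$ of them, they sum to $kv_n+c$. So $N\ge kv_n$ and $c\le k\Delta$, which gives~\eqref{eq:last}.

Suppose instead that $n<T$ and $v_n<a$. Putting one demand $a$ in front gives a longer prefix with ratio $(N+a)/(D+v_0)$. By the choice of $n$, this ratio is below $\pi^*$, so $a<\pi^*v_0$. Hence $N=\pi^*D\ge n\pi^*v_0>nv_n$. Also $c=\sum_i(d_i-\pi^*v_i)\le n\Delta$. Again~\eqref{eq:last} follows.

Now we prove the lemma. It is trivial if $\pi^*_{mT}=1$. Otherwise, apply~\eqref{eq:last} to horizon $mT$ and capacity $mrT$. This gives a prefix with $N/D=\pi^*_{mT}$ and $mv_n\le\Delta N/(rT)$. Put fewer than $m$ demands $a$ in front of it, so that its length becomes $mn'$ with $n'\le T$. The original slots keep their levels. Replace each block of $m$ consecutive demands by their mean. The result is a prefix for horizon $T$ whose numerator is at least $N/m$.

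By~\eqref{eq:pack} and the convexity of $[\cdot]^+$, the $i$th level of the new prefix is at most the level at the end of block $i$. For $i<n'$, that level is at most the mean level of block $i+1$, which contains only original slots. For $i=n'$, it is $v_n$. So the new denominator is at most $D/m+v_n$, and
\[
\frac1{\pi_T^*}\le\frac{D+mv_n}{N}\le\frac1{\pi^*_{mT}}+\frac{\Delta}{rT}.\qed
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Proposition~\ref{prop:cert} and Lemma~\ref{lem:least} give $\Pi=\sup_T\pi_T^*$, which is finite because $\pi_T^*\le b/v_0$. For fixed $T$, the equivalence of (ii) and (iii) also gives $\Pi=\sup_m\pi^*_{mT}$. Both inequalities now follow, the second by Lemma~\ref{lem:round}. Since $\Delta/(rT)\to0$, we get $\pi_T^*\to\Pi$.

For the last claim we use Appendix~\ref{app:order}, which does not depend on this theorem. Fix $T$, $a$, $b$, and $\bd>a$, and let $r\uparrow a$. Theorem~\ref{thm:order}, applied to arbitrarily long horizons, shows that $\Pi\to\infty$. Meanwhile $\pi^*_T\le T$. Hence $\liminf(1/\pi_T^*-1/\Pi)\ge1/T$, while $\limsup\Delta/c\le\bd/(aT)$. Taking $\bd/a$ close to $1$ rules out every $\gamma<1$. \qed

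\section{Proofs of Proposition~\ref{prop:closed} and Corollary~\ref{cor:closed}}\label{app:closed}

\emph{Proposition~\ref{prop:closed}.} Here $g\equiv b$ on $(v_0,b]$. If $\eta<a-\pi v_0$, then $P(v,a)>0$ on an interval of values $v$, and $R=\infty$ there. Now assume $\eta\ge a-\pi v_0$, so that $P(v,a)\le0$ for all $v>v_0$.

(i) We have $R=0$ on $[a,b]$. The supremum in~\eqref{eq:R3} is attained at $d=b$, so $R(v)=[b-\eta-\pi v]^+/h$ for $v<a$. Integration gives the formula.

(ii) Now $R(u)=\pi\big[z+\ln\frac{b-u}h\big]^+$ on $[a,b)$, so $R(a)=\pi z$. If $z>\sigma$, monotonicity gives $\Psi\ge r\pi z>r$. Let $z\le\sigma$. Maximizing $P(v,d)-\rho(d-a)$ over $d$ shows that, for $v<a$ and $\rho\ge0$,
\[
R(v)>\rho\iff v<\varphi(\rho):=\sigma\Big(a-\eta+\int_a^b[1+R(u)-\rho]^+\,du\Big).
\]
By~\eqref{eq:volt}, $\varphi(\pi z)=a$. Also $\varphi(1+\pi z)=\sigma(a-\eta)\le v_0$. The quantity $-\pi\varphi'(\rho)$ is the length of $\{u\in[a,b]:R(u)>\rho-1\}$. At $\rho=\pi(z+t)$, this length is $h$ for $0<t<\sigma-z$ and $h(1-e^{t-\sigma})$ for $\sigma-z<t<\sigma$. Hence
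\[
\varphi(\pi(z+t))=a-h\psi(t),\qquad\psi(t)=t-[e^{t-\sigma}-e^{-z}]^+\qquad(0\le t\le\sigma).
\]
The function $\psi$ increases from $0$ to $\psi(\sigma)\ge q$. Let $\tau$ solve $\psi(\tau)=q$. If $q\le\sigma-z$, then $\tau=q$. Otherwise $\tau-\kappa=e^{\tau-\sigma}\le1$, which gives the stated Lambert expression. Finally,
\[
\int_{v_0}^aR=\int_0^\infty[(\varphi(\rho)\wedge a)-v_0]^+\,d\rho=\pi zr+\pi h\int_0^\tau(q-\psi(t))\,dt ,
\]
and evaluating the last integral gives the formula. \qed

\emph{Corollary~\ref{cor:closed}.} (a) Let $\pi$ be the stated value, so that $\pi(\pi-1)=h/(2v_0)$. The hypothesis says $\frac hr(\frac hr-1)\le\frac h{2v_0}$, so $h\le\pi r$. Take $\eta=a-\pi v_0=r-h/(2\pi)\in[0,r]$. Then $b-\eta=h+\pi v_0\le\pi a$, and part (i) gives $\Psi=\eta+h/(2\pi)=r$. So $\Pi\le\pi$.

Conversely, let $k=\lfloor T/\pi\rfloor$ and take $T-k$ demands $a$ followed by $k$ demands $b$. Since $kh\le c$, \eqref{eq:mean} gives
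\[
\frac ND=\frac{Tv_0+kh}{Tv_0+hk(k+1)/(2T)}\ \longrightarrow\ \frac{v_0+h/\pi}{v_0+h/(2\pi^2)}=\pi\qquad(T\to\infty).
\]

(b) Let $\alpha$ be the stated limit. The function $(1-\sigma)e^\sigma$ decreases on $[0,1]$ and equals $h/b$ at $\sigma=1/\alpha$. If $\Psi(\pi,\eta)\le r$, then $\eta\le r$, and $b-\sigma(b-\eta)\ge he^{-\sigma}$ in both cases of Proposition~\ref{prop:closed}. So $(1-\sigma)e^\sigma\ge(h-er)/b$, which gives $\liminf\Pi\ge\alpha$.

Now fix $\pi>\alpha$ and $\eta=0$. For small $r$, we have $a-\pi v_0<0$. In case (i), $\Psi\le\pi r^2/(2h)$. In case (ii), $z<\sigma$ does not depend on $r$, so for small $r$ we have $\tau=q$ and $\Psi=\pi r(z+q/2)$. In both cases $\Psi\le r$ for small $r$. Hence $\limsup\Pi\le\alpha$. \qed

\section{Proofs of Lemma~\ref{lem:exact} and Theorem~\ref{thm:exact}}\label{app:exact}

\emph{Step 1: the dual.} We always have $\omega(\bm d)\ge\max_td_t-c$ and $\omega(\bm d)\ge v_0=b-(h+r)$. So the assumption on $\bd$ gives $v=\omega$. Write $x_j=d_j-a\in[0,h]$, and let $\bm x^i=\bm d^i-(a,\dots,a)$. Linear programming duality gives
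\begin{align*}
\pi(v_i-a)&=\min\Big\{\pi w:\ \sum_{j\le T}[x^i_j-w]^+\le c\Big\}\\
&=\max\Big\{\sum_{j\le i}\lambda_{ij}x_j-c\theta_i:\ \sum_{j\le T}\lambda_{ij}=\pi,\ \ 0\le\lambda_{ij}\le\theta_i\ (j\le T)\Big\}.
\end{align*}
The last constraints may be replaced by
\begin{equation}\label{eq:sched}
\theta_i\ge\pi/T,\qquad0\le\lambda_{ij}\le\theta_i\ \ (j\le i),\qquad\sum_{j\le i}\lambda_{ij}\le\pi .
\end{equation}
Indeed, they imply~\eqref{eq:sched}. Conversely, under~\eqref{eq:sched} the $T$ weights can be raised until they sum to $\pi$, and this does not lower the objective because $x_j\ge0$.

Substitute this into~\eqref{eq:F} and exchange the maximum over $x\in[0,h]^n$ with the minimum over $(\theta,\lambda)$, again by linear programming duality. We obtain
\begin{equation}\label{eq:dual}
F_n(\pi)+(\pi-1)an=\min_{\eqref{eq:sched}}\ \Big\{c\sum_{i\le n}\theta_i+h\sum_{j\le n}\Big[1-\sum_{i=j}^n\lambda_{ij}\Big]^+\Big\}.
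\end{equation}
We read $\lambda_{ij}$ as the work done on job $j$ in slot $i$. Since $a+h=b$, it remains to show that the right side of~\eqref{eq:dual} is the minimum of $cV_n(\pi,L)+h(L-(\pi-1)n)$ over $L\in[(\pi-1)n,\pi n]$.

\emph{Step 2: no schedule beats the recursion.} Take a feasible $(\theta,\lambda)$. We may lower $\lambda$, without changing the cost, so that no job gets more than one unit. Write the total work as $\pi n-L$, so that $(\pi-1)n\le L\le\pi n$. With $V_i'=\theta_1+\dots+\theta_i$, the cost is $cV'_n+h(L-(\pi-1)n)$.

The slots after $i$ do at most $\pi(n-i)$ work, so the first $i$ slots do at least $\pi i-L$. By slot $i$, job $j\le i$ has received at most $1\wedge(V'_i-V'_{j-1})$. Therefore
\[
\pi i-L\le k+\sum_{j=k}^{i-1}(V'_i-V'_j)\qquad(0\le k<i).
\]
Also $V'_i\ge V'_{i-1}+\pi/T$. The right side of~\eqref{eq:V} is nondecreasing in $V_0,\dots,V_{i-1}$, so induction gives $V_i'\ge V_i(\pi,L)$.

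\emph{Step 3: the recursion is a schedule.} Fix $L\ge(\pi-1)n$ and let
\[
S_i=\sum_{j\le i}\big(1\wedge(V_i-V_{j-1})\big)=\min_{0\le k\le i}\Big\{k+\sum_{j=k}^{i-1}(V_i-V_j)\Big\}.
\]
For $i\le n$, the term $k=i$ equals $i\ge\pi i-L$. So~\eqref{eq:V} says that $V_i$ is the least number that is at least $V_{i-1}+\pi/T$ and makes $S_i\ge\pi i-L$. The last inequality also holds for $i=0$, since $L\ge0$. Put
\[
\theta_i=V_i-V_{i-1},\qquad\lambda_{ij}=\big(1\wedge(V_i-V_{j-1})\big)-\big(1\wedge(V_{i-1}-V_{j-1})\big)\in[0,\theta_i].
\]
The work in slot $i$ is $S_i-S_{i-1}$. If $\theta_i=\pi/T$, it is at most $i\pi/T\le\pi$. Otherwise $S_i=\pi i-L$ by minimality, while $S_{i-1}\ge\pi(i-1)-L$, so it is again at most $\pi$. Thus~\eqref{eq:sched} holds, and the cost is
\[
cV_n+h(n-S_n)\le cV_n+h\big(L-(\pi-1)n\big).
\]
This proves Lemma~\ref{lem:exact}. With~\eqref{eq:F} and $\pi^*\ge1$, it also proves the formula in Theorem~\ref{thm:exact}.

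\emph{Step 4: computation.} Convexity of $V_n$ follows from~\eqref{eq:V} by induction. As a function of $V_i$, the sum $S_i$ is nondecreasing and piecewise linear, with breakpoints $V_0+1<V_1+1<\cdots$. To find $V_i$, start at $V_{i-1}+\pi/T$ and move right until $S_i\ge\pi i-L$. Keep the number $k$ of breakpoints passed and the sum $\sum_{j=k}^{i-1}V_j$. Since $V_i$ increases with $i$, each breakpoint is passed at most once in the whole run. So $V_n$ takes $O(n)$ operations.

Next, $\pi^*\le T$, because always discharging $r$ gives a peak of at most $\sum_t(d_t-r)\le Tv(\bm d)$. For $\pi\in[1,T]$, Step 3 shows that $\theta_i\le1$. So the convex function of $L$ in Lemma~\ref{lem:exact} varies by at most $(c+h)n\le T^2b$ on its interval. Ternary search therefore finds a value within $\epsilon v_0/2$ of its minimum after $O(\log\frac{Tb}{\epsilon v_0})$ evaluations.

Accept $\pi$ if the value found is at most $c$ for every $n\in[T]$. An accepted ratio is at least $\pi^*$. For $\pi\ge\pi^*$ we have $F_n(\pi)\le c-(\pi-\pi^*)v_0$, so every tested $\pi\ge\pi^*+\epsilon/2$ is accepted. Bisect $[1,T]$ down to length $\epsilon/2$ and return the upper end, which lies in $[\pi^*,\pi^*+\epsilon]$. This takes $O(\log\frac T\epsilon)$ tests of $O(T^2\log\frac{Tb}{\epsilon v_0})$ operations each. \qed

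\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\subsection{Upper Bounds}
Always discharging $r$ shows $\pi^*\le T$, as in Appendix~\ref{app:exact}; this holds for every $\bd>r$. The three bounds below then give $\pi^*\le1+3\Gamma/2$. The first two use Proposition~\ref{prop:cert}, and in them we write $s=v-v_0$.

\emph{Bound 1: $\pi^*\le1+p$, where $p=\sqrt{H/(2v_0)}$.} Put $\ell=2pv_0=H/p$ and $\chi(s)=1\wedge(s/\ell)$. Take $Q(v)=1-\chi(s)$ and $\eta=\int_0^r\chi$. Then (C2) holds with equality. The left side of (C1) minus the right side is nondecreasing in $d$, and $g(v)\le v+\Delta$. So it suffices to check $d=v+\Delta$, with $Q$ extended by the same formula. There the left side is $\Delta-pv_0-ps$. The right side is
\begin{align*}
\int_0^{s+\Delta}\chi-\int_r^{s\vee r}\chi-\big(H+(s\wedge r)\big)\chi(s)
&\ge\Big(s+\Delta-\frac\ell2\Big)-\big((s\vee r)-r\big)-(s\wedge r)-\frac{Hs}\ell\\
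&=\Delta-pv_0-ps .
\end{align*}

\emph{Bound 2: $\pi^*\le\pi:=(a/v_0)\vee\big(1+\frac32(\Delta/r)^{2/3}\big)$.} Put $\ell=(\Delta r^2)^{1/3}\ge r$ and $\ell'=r^2/\ell\le r$. Take $\eta=0$ and
\[
Q(v)=[1-s/\ell]^++[1-s/\ell']^+ .
\]
Then $\int_{v_0}^aQ=r-r^2/(2\ell)+\ell'/2=r$, which is (C2). For (C1), let $x=d-(v\vee a)\in[0,\Delta]$ and $x'=x\wedge(\ell/2)$. Since $\pi v_0\ge a$ and $v\vee a\le a+s$, the left side is at most $x-(\pi-1)s$. The second term of $Q$ vanishes on $[a,b]$, so $\int_{v\vee a}^dQ\le x'$. Hence the right side is at least
\[
x\Big(1-\frac s\ell\Big)+x'\Big(1-\frac s{\ell'}\Big)-x'\ge x-s\Big(\frac\Delta\ell+\frac\ell{2\ell'}\Big)=x-\frac32(\Delta/r)^{2/3}s\ge x-(\pi-1)s .
\]

\emph{Bound 3: $\pi^*\le\pi:=(a/v_0)\vee\lceil\sqrt T\rceil$.} Take a prefix and let $k=n\wedge\lceil\sqrt T\rceil$. By~\eqref{eq:mean} and $\pi v_0\ge a$,
\[
\sum_{i<n}(d_i-\pi v_i)\le\sum_{j<n}(d_j-a)\Big(1-\frac{\pi(n-j)}T\Big)\le\sum_{n-k<j<n}d_j ,
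\]
because the terms with $j\le n-k$ are nonpositive. By~\eqref{eq:off}, the last $k$ demands sum to at most $c+kv_n$. So $\sum_{i\le n}(d_i-\pi v_i)\le c+(k-\pi)v_n\le c$.

\subsection{Lower Bounds}
We have $\Gamma=K_1\vee K_2$, where
\[
K_1=\min\{T,\sqrt{H/v_0},a/v_0\},\qquad K_2=\min\{\sqrt T,\sqrt{H/v_0},(\Delta/r)^{2/3}\}.
\]
We show that $\pi^*\ge K/10$ for $K\in\{K_1,K_2\}$. We may assume $K\ge10$. All demands below are at most $a+H=v_0+\Delta$. They are therefore admissible, and the rate limit does not affect any level.

\emph{The case $K=K_1$.} Here $v_0\le a/10$, so $r\ge a/2$. Let $k=\lceil T/K\rceil\le2T/K$ and $x=TKv_0/(2k)$. Then $x\le K^2v_0/2\le H$ and $kx\le Ta/2\le c$. Take $T-k$ demands $a$ followed by $k$ demands $a+x$. Then $N\ge kx=TKv_0/2$, and~\eqref{eq:mean} gives $D\le Tv_0+k^2x/T\le2Tv_0$. So $\pi^*\ge K/4$.

\emph{The case $K=K_2$.} Here $T\ge K^2$, $v_0\le H/K^2$, and $H\le c$. Also $\Delta\ge K^{3/2}r\ge31r$, so $H\ge0.96K^{3/2}r$. Put
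\[
x=\frac HK,\qquad m=\Big\lfloor\frac TK\wedge\frac cx\Big\rfloor,\qquad k=\Big\lceil\frac{2c}H\Big\rceil\le\frac{3c}H,\qquad y=x+\frac ck\in\Big[\frac H3,H\Big].
\]
Both $T/K$ and $c/x$ are at least $K$, so $m\ge0.9\,(\frac TK\wedge\frac cx)\ge0.9K$. Moreover, $n:=m+k\le T/K+3Tr/H\le T$.

Take $m$ demands $a+x$ followed by $k$ demands $a+y$. Since $k(y-x)=c$, we have $v_n=a+x$, $X_n=c+nx$, and $N\ge nx$. By~\eqref{eq:mean}, the first $m$ levels are at most $v_0+mx/T$. A later level is at most $v_0+r$ if $X_i\le c$, and at most $v_0+r+x$ in any case. At most $1+nx/y$ slots have $X_i>c$. Hence
\[
D\le nv_0+\frac{m^2x}T+kr+x\Big(1+\frac{nx}y\Big),\qquad\text{so}\qquad
\frac DN\le\frac{v_0}x+\frac mT+\frac{kr}{mx}+\frac1m+\frac xy .
\]
The third term is at most $\frac{10}3\big(\frac{r^2K^2}{H^2}\vee\frac rH\big)\le3.7/K$. The other four are at most $1/K$, $1/K$, $1.2/K$, and $3/K$, respectively. So $D/N\le10/K$, which gives $\pi^*\ge K/10$. \qed

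\end{document}
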